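# Exact Bayesian Computation via Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Kaji and Ročková (2022) remove the acceptance threshold from approximate Bayesian computation (ABC) by giving each of $N$ prior draws the weight $\exp(-n\hat K)$, where $\hat K$ estimates the Kullback–Leibler divergence from $n$ observed and $m$ simulated points. We ask what this algorithm computes when $\hat K$ is the nearest-neighbor estimator used in their experiments. The weights then have infinite mean, so the ABC posterior studied by existing theory does not exist. We show that the output nevertheless converges as $N\to\infty$, and that its limit is the exact posterior. This holds for every model with Lebesgue densities and every fixed $m\ge n$. We then let $n$ grow, with $m/n$ tending to a constant above one, and determine the price of exactness. For regular models on an interval, the output recovers the posterior if and only if $(\log N)/n\to\infty$, and the effective sample size is then of order $(\log N)/n$. The condition is necessary in every dimension. If $(\log N)/n\to0$, a single draw takes asymptotically all the weight.

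## 1. Introduction

Let $X=(X_1,\dots,X_n)$ be independent observations in $\mathbb R^q$, modeled by Lebesgue densities $\{p_\theta:\theta\in\Theta\subset\mathbb R^d\}$. Given a prior $\Pi$, the target of inference is

$$\Pi(d\theta\mid X)\propto p_\theta^{(n)}(X)\,\Pi(d\theta),\qquad p_\theta^{(n)}(X)=\prod_{i=1}^n p_\theta(X_i).\tag{1}$$

We suppose that $p_\theta$ can be sampled but not evaluated.

ABC approximates (1) by keeping those prior draws whose simulated ("fake") data resemble $X$ (Beaumont et al., 2002). Resemblance can be measured without summary statistics, for instance by a nearest-neighbor estimate of the Kullback–Leibler (KL) divergence (Jiang et al., 2018) or by the Wasserstein distance (Bernton et al., 2019). The usual routes to the exact posterior pass through a tolerance. One either sends it to zero, or removes its bias by randomizing over a sequence of tolerances (Tran and Kohn, 2015).

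Wang, Kaji and Ročková (2022), henceforth WKR, propose a scheme with no tolerance. It weights each draw by $\exp(-n\hat K)$, where $\hat K$ is a KL estimate. Building on Kaji and Ročková (2023), they analyze the averaged target

$$\Pi^{EK}(d\theta\mid X)\propto \mathbb E_\theta\big[e^{-n\hat K}\big]\,\Pi(d\theta)\tag{2}$$

as the posterior of a misspecified model. Other theory for simulated losses also concerns averaged targets. Nguyen et al. (2020) treat bounded weights. Frazier et al. (2024) bound the error caused by estimating a nonnegative loss, and for fixed data their bound vanishes as the number of fake observations grows.

WKR run their scheme with trained classifiers and also with the nearest-neighbor estimator, under the name kNN-exp. For kNN-exp the normalizing constant in (2) turns out to be infinite. The algorithm still returns a weighted sample, so we ask what that sample approximates and how many simulations it needs to do so.

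Our first result is that it approximates (1) itself. Exactness needs no smoothness and only $m\ge n$ fake points per draw. Our main result locates the budget at which exactness sets in. Under regularity conditions and with $m/n\to\mu\in(1,\infty)$, the condition $\log N\gg n$ is necessary in every dimension and sufficient for univariate data. When $\log N\ll n$, the weights collapse onto one draw.

The closest precursor of the first result is the Hilbert kernel estimate of Devroye et al. (1998), discussed in Section 2.3. Weight collapse is familiar from particle filters (Bengtsson et al., 2008) and the random energy model (Derrida, 1981). Chatterjee and Diaconis (2018) relate the sample size of importance sampling to the divergence between target and proposal. Their criterion does not apply here, because the weights cannot be normalized. We know of no earlier statement of either the exactness of kNN-exp or its threshold.

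Section 2 describes the algorithm and a substitute for (2). Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendix A.

*Notation.* We write $\mathbb E$ for expectation over the simulations given $X$, $\mathbb E_\theta$ when $\theta$ is also fixed, and $E_X$ for expectation over the data. The data density is $p_0$, the law with density $p_\theta$ is $P_\theta$, and $Qf=\int f\,dQ$. The open ball of center $x$ and radius $r$ is $B(x,r)$, and $(m)_k=m!/(m-k)!$. Constants $c,C>0$ may change from line to line. When $n\to\infty$, they do not depend on $n$, $N$, $\theta$ or the data. "With high probability" means with probability tending to one.

## 2. ABC without a Threshold

### 2.1 Nearest-Neighbor Weights

For fake data $Y=(Y_1,\dots,Y_m)$, put $R_i=\min_l\|X_i-Y_l\|$ and $\rho_i=\min_{k\ne i}\|X_i-X_k\|$. The estimator of Pérez-Cruz (2008), used by Jiang et al. (2018) and WKR, is

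$$\hat K(X,Y)=\frac qn\sum_{i=1}^n\log\frac{R_i}{\rho_i}+\log\frac m{n-1}.$$

Up to a factor depending only on the data, $\exp(-n\hat K)$ equals

$$W=\prod_{i=1}^nR_i^{-q}.\tag{3}$$

Such factors do not affect the output, and we choose them freely in the proofs. Throughout, $n,N\ge2$.

> **Algorithm 1** (Algorithm 2 of WKR with the nearest-neighbor estimator). Independently for $j=1,\dots,N$:
>
> 1. Draw $\theta_j$ from $\Pi$.
> 2. Draw $m$ independent points from $p_{\theta_j}$.
> 3. Compute their weight $W_j$ by (3).
>
> Return $\hat\Pi_N=\sum_jw_j\delta_{\theta_j}$, where $w_j=W_j/\sum_lW_l$.

### 2.2 A Budget-Dependent Target

A run of length $N$ rarely sees weights beyond a certain size, and truncating there gives a substitute for (2). Let $V_T=\min(1,We^{-T})$. The function $T\mapsto N\,\mathbb EV_T$ decreases continuously from $N$ to $0$. Choose $T$ so that

$$N\,\mathbb EV_T=1,\quad\text{and put}\quad \nu(d\theta)=N\,\mathbb E_\theta V_T\,\Pi(d\theta),\qquad \varepsilon=\frac{\mathbb EV_T^2}{\mathbb EV_T}.\tag{4}$$

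**Lemma 1 (Truncation).** *For every measurable $A\subset\Theta$,*

$$\mathbb E|\hat\Pi_N(A)-\nu(A)|\le3\sqrt\varepsilon,\qquad \mathbb E\sum_jw_j^2\le9\varepsilon.$$

This is the truncation behind the weak law of large numbers for infinite means (Feller, 1971). The proof is in Appendix A.1. To prove exactness, it suffices to show that $\varepsilon$ is small and that $\nu$ is close to (1).

### 2.3 Connection to the Hilbert Kernel

With one real and one fake point, (3) would be the Hilbert kernel $\|x-y\|^{-q}$. Devroye et al. (1998) showed that it gives consistent regression with no bandwidth, and Mitra and Sire (2021) found the rate $1/\log N$ for its risk. Devroye and Krzyżak (2002) studied coordinatewise products of such kernels for density estimation.

Near a perfect match of the two samples, (3) is a product of $n$ Hilbert kernels, and this drives Theorem 1. Away from a perfect match, several observations can share one fake neighbor, so the factors interact. Controlling this interaction as $n\to\infty$ is the main work behind Theorems 2 and 3.

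## 3. Frequentist Analysis of the Weighted Sample

We first keep $n$ and $m$ fixed. We then let $n$, $m$ and $N$ grow together.

### 3.1 Convergence to the Exact Posterior

**Theorem 1 (Exactness).** *Fix $m\ge n$ and let $p_\theta(x)$ be jointly measurable. Suppose that $X$ has a Lebesgue density and that $\int p_\theta^{(n)}(X)\,\Pi(d\theta)>0$ almost surely. Then $\mathbb EW=\infty$ almost surely and, as $N\to\infty$,*

$$\sup_A\ \mathbb E\big|\hat\Pi_N(A)-\Pi(A\mid X)\big|\to0\quad\text{in probability}.$$

The proof is in Appendix A.2. The model need not be correctly specified.

The mechanism is a count of logarithms. Each observation with a very close fake neighbor contributes a factor of order $T\approx\log N$ to the truncated mean weight. The leading term therefore comes from samples that match all $n$ observations, and the probability of such a match is proportional to the likelihood.

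### 3.2 Collapse of the Weights

**Assumption 1.** *The data are i.i.d. from $p_0$, and $m/n\to\mu\in(0,\infty)$. There are an open ball $\mathcal U\subset\mathbb R^q$ and a constant $L$ such that, on $\mathcal U$, the densities $p_0$ and $p_\theta$ $(\theta\in\Theta)$ take values in $[1/L,L]$ and are $L$-Lipschitz.*

The assumption concerns a single ball. It places no restriction on tails or on the dimension.

**Theorem 2 (Weight Degeneracy).** *Under Assumption 1, with high probability and simultaneously for all $N\ge2$,*

$$\mathbb E\sum_jw_j^2\ \ge\ 1-C\sqrt{\frac{\log N}n}.\tag{5}$$

*If $\mu>1$, then also*

$$\mathbb E\sum_jw_j^2\ \ge\ \frac{c\,n}{n+\log N}.\tag{6}$$

The proof is in Appendix A.3. Since $\max_jw_j\ge\sum_jw_j^2$, the largest weight tends to one whenever $\log N=o(n)$.

**Remark 1 (Credible Intervals).** When $\log N=o(n)$, the equal-tailed credible intervals of $\hat\Pi_N$ have zero width with high probability. If the prior marginals have no atoms, their coverage tends to zero. This is consistent with Table 4 of WKR, where $n=1000$ and kNN-exp returns 95% intervals with equal endpoints for two of the five parameters.

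### 3.3 The Simulation Threshold

**Assumption 2.** *The data are i.i.d. from $p_0=p_{\theta_0}$ on $[0,1]^q$, and $m/n\to\mu\in(1,\infty)$. The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The densities live on $[0,1]^q$, and $(\theta,x)\mapsto p_\theta(x)$ is positive and $C^3$ on $\Theta\times[0,1]^q$. We have $p_\theta\ne p_0$ for $\theta\ne\theta_0$, and the Fisher information at $\theta_0$ is nonsingular. The prior has a continuous density that is positive at $\theta_0$.*

These are classical conditions for posterior normality, and they imply Assumption 1. We measure the error by

$$\Delta_{n,N}=\sup_{A\text{ an axis-parallel rectangle}}\big|\hat\Pi_N(A)-\Pi(A\mid X)\big|.$$

This distance is unchanged by passing to the local parameter $h=\sqrt n(\theta-\theta_0)$. It is small only if the output has the right center, spread and shape at scale $n^{-1/2}$.

**Theorem 3 (Sharp Threshold).** *Let Assumption 2 hold with $q=1$, and let $N=N_n$. Then*

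$$\Delta_{n,N}\to0\ \text{ in probability}\qquad\text{if and only if}\qquad\frac{\log N}n\to\infty.$$

*In that case $c\,n/\log N\le\mathbb E\sum_jw_j^2\le C\,n/\log N$ with high probability.*

The proof is in Appendix A.4. The last assertion says that the effective sample size, defined as $1/\mathbb E\sum_jw_j^2$, is of order $(\log N)/n$.

Near the threshold we cannot argue, as in Theorem 1, that the influential draws match every observation. We know only that they miss a vanishing fraction. The number missed could greatly exceed $\sqrt n$, enough to displace the posterior if the misses favored some region. The proof shows that they do not. After the probability integral transform, the nearest-neighbor weight is almost translation invariant, and the contributions of the misses to the score cancel.

In higher dimensions we have a weaker sufficient condition, proved in Appendix A.5.

**Proposition 1.** *Under Assumption 2 with any $q$, if $\log N/(n^2\log n)\to\infty$, then $\Delta_{n,N}\to0$ in probability.*

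## 4. Discussion

The exponential kernel was motivated by the idea that an accurate KL estimate approximates the log-likelihood. For nearest neighbors, exactness has a different source. It comes from the rare draws in which $\hat K$ is hugely negative, and so it holds for a fixed number of fake points.

Those draws are too rare to give a practical exact sampler. At realistic budgets, Theorem 2 shows that narrow intervals from kNN-exp need not reflect information in the data. The effective sample size should be reported with them.

We have not determined the threshold for $q\ge2$, where our bounds on $\log N$ are $n$ and $n^2\log n$. Theorem 3 also leaves out the case $m=n$, although Theorem 1 and (5) cover it. Our results make no claim about trained classifiers.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $\Sigma_A=\sum_jV_{T,j}\mathbb 1\{\theta_j\in A\}$. It has mean $\nu(A)$ and variance at most $N\mathbb EV_T^2=\varepsilon\le1$. Outside an event of probability at most $\varepsilon$, no $W_j$ exceeds $e^T$. Then $\hat\Pi_N(A)=\Sigma_A/\Sigma_\Theta$, and

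$$|\hat\Pi_N(A)-\nu(A)|\le|\Sigma_\Theta-1|+|\Sigma_A-\nu(A)|.$$

This gives the first bound. By Chebyshev's inequality, $\Sigma_\Theta<1/2$ has probability at most $4\varepsilon$. Off both exceptional events, $\sum_jw_j^2\le4\sum_jV_{T,j}^2$, which gives the second bound. ∎

### A.2 Proof of Theorem 1

Choose radii $r_i$ for which the balls $B(X_i,r_i)$ are disjoint, and let $b_i$ be their volumes. Normalize $W=\prod_i(r_i/R_i)^q$, and put

$$M_\theta(T)=\mathbb E_\theta\min(W,e^T),\qquad M(T)=\int M_\theta(T)\,\Pi(d\theta).$$

The level in (4) solves $NM(T)=e^T$, and $\nu(d\theta)\propto M_\theta(T)\Pi(d\theta)$. Since $v^2\le av+v-\min(v,a)$ for $a,v\in(0,1]$,

$$\varepsilon\le a+1-\frac{M(T+\log a)}{M(T)}\qquad(0<a\le1).\tag{7}$$

Let $T>0$ and $e_k(T)=\sum_{l=0}^kT^l/l!$. For a set $I$ of $k$ indices, let $\kappa_{I,T}$ be the law on $\prod_{i\in I}B(0,r_i)$ with density

$$\frac{\min\{e^T,\prod_{i\in I}(r_i/\|u_i\|)^q\}}{e_k(T)\prod_{i\in I}b_i}.$$

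Under it, the variables $s_i=q\log(r_i/\|u_i\|)$ have density $\min(1,e^{T-\sum s_i})/e_k(T)$ on $(0,\infty)^k$, which integrates to one. Any $l$ of them therefore have joint density at most

$$e_{k-l}(T)/e_k(T)\le(n/T)^l.\tag{8}$$

Split $M_\theta=\sum_IM_{\theta,I}$ according to the set $I=\{i:R_i<r_i\}$. Observations in $I$ have distinct nearest fakes, and the other factors of $W$ are at most one. Summing over the labels of these fakes gives

$$M_{\theta,I}(T)\le(m)_k\,e_k(T)\prod_{i\in I}b_i\int\prod_{i\in I}p_\theta(X_i+u_i)\,\kappa_{I,T}(du).\tag{9}$$

For $I=[n]=\{1,\dots,n\}$, put $\alpha_T=(m)_ne_n(T)\prod_ib_i$. The same count gives the identity

$$M_{\theta,[n]}(T)=\alpha_T\int p_\theta^{(n)}(X+u)\Big\{1-\sum_iP_\theta B(X_i,\|u_i\|)\Big\}^{m-n}\kappa_{[n],T}(du).\tag{10}$$

Now fix $r>0$ and take $r_i=r$. Let $G_r$ be the set of data vectors whose points have norm at most $1/r$ and are more than $2r$ apart. For $k<n$, the integral of (9) over $G_r$ is $O(T^{n-1})$, uniformly in $\theta$.

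By (8), $\kappa_{[n],T}$ concentrates at $u=0$ as $T\to\infty$. For each $\theta$, the integrand in (10) has $L^1(G_r)$ norm at most one. It tends to $p_\theta^{(n)}$ in that norm as $u\to0$, by continuity of translation in $L^1$. Dominated convergence yields

$$\int_{G_r}\int\Big|\frac{M_\theta(T)}{\alpha_T}-p_\theta^{(n)}(x)\Big|\,\Pi(d\theta)\,dx\to0.$$

Thus the inner integral tends to zero in probability on $\{X\in G_r\}$. Because $M_\theta$ is monotone and $\alpha_T\sim\text{const}\cdot T^n$, this holds uniformly for $\log N\le T\le\log N+\sqrt{\log N}$.

In particular $M(T)$ is of order $T^n$ on this range, so $\mathbb EW=\infty$. The quantity $NM(T)e^{-T}$ tends to infinity at the left endpoint and to zero at the right, so the level in (4) lies between them. Hence $\nu$ tends to $\Pi(\cdot\mid X)$ in total variation. Taking $a=Ne^{-T}=1/M(T)$ in (7) gives $\varepsilon\to0$. All these statements hold in probability on $\{X\in G_r\}$. Apply Lemma 1 and let $r\downarrow0$. ∎

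### A.3 Proof of Theorem 2

We find many independent exponential variables inside $\log W$ and integrate by parts in them. This imitates Gaussian integration by parts for spin glasses (Talagrand, 2011).

*Isolated observations.* Put $a=n^{-1/q}$. Let $\mathcal I$ consist of those $i$ for which $\rho_i>a$ and $X_i$ lies in the ball concentric with $\mathcal U$ of half its radius. Then $E_X|\mathcal I|\ge cn$. By a packing bound, moving one observation changes $|\mathcal I|$ by at most a constant. The bounded differences inequality (Boucheron et al., 2013) gives $|\mathcal I|\ge cn$ with high probability. Fix such data.

For $i\in\mathcal I$ let $B_i=B(X_i,a/16)$. Call $i$ *free* if $B_i$ contains a fake and

$$R_k<\|X_k-X_i\|-a/16\qquad\text{for all }k\ne i.$$

Moving a fake within the ball of a free index changes neither the other $R_k$ nor the set of free indices.

Cover the sphere of radius $a/4$ about $X_i$ by $b=b(q)$ balls of radius $a/16$ centered on it. Call $i$ *shielded* if these balls and $B_i$ all contain fakes. The segment from any other $X_k$ to $X_i$ then crosses the sphere within $a/8$ of a fake. Hence $R_k\le\|X_k-X_i\|-a/8$, and $i$ is free.

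Each $i\in\mathcal I$ is shielded with probability at least $c$, uniformly in $\theta$. Balls belonging to different indices are disjoint, so bounded differences applies to the number of shielded indices. If $K_j$ is the number of free indices in draw $j$, we obtain, for some $c_1>0$,

$$\Pr(K_j<c_1n)\le e^{-cn}.\tag{11}$$

*Integration by parts.* In one draw, condition on $\theta$, the free set, the labels of the nearest fakes of free indices, and all other fakes. Let $\bar R_i$ be the minimum of $a/16$ and the distance from $X_i$ to those other fakes. The nearest fakes are conditionally independent, with laws $P_\theta$ conditioned on $B(X_i,\bar R_i)$. Therefore

$$s_i=\log\frac{P_\theta B(X_i,\bar R_i)}{P_\theta B(X_i,R_i)},\qquad i\text{ free},$$

are independent standard exponentials.

The derivative $\chi_i=\partial\log W/\partial s_i$ is the average of $p_\theta$ over $B(X_i,R_i)$ divided by its average over the boundary. So $\chi_i>0$ and $\chi_i=1+O(R_i)$. Since $R_i\le Cae^{-s_i/q}$, we have $s_i|\chi_i-1|\le Ca$. For draw $j$, put $G_j=\sum s_i$ and $\tilde G_j=\sum s_i\chi_i$. Then $|\tilde G_j-G_j|\le Can=o(n)$.

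For a standard exponential $s$, $E[(s-1)f(s)]=E[sf'(s)]$. Apply this to $f=w_j$, for which $\partial w_j/\partial s_i=w_j(1-w_j)\chi_i$, and sum over $i$ and $j$:

$$\mathbb E\sum_jw_j(G_j-K_j)=\mathbb E\sum_jw_j(1-w_j)\tilde G_j.\tag{12}$$

*Proof of (5).* We may assume $\log N\le c'n$ for a small $c'$, since otherwise (5) is trivial. For $|\tau|\le1/2$ we have $\mathbb Ee^{\tau(G_j-K_j)}\le e^{n\tau^2}$. Hence $\mathbb E\max_j|G_j-K_j|\le C\sqrt{n\log N}$. Together with (11), the same bound shows that $\min_j\tilde G_j\ge c_1n/2$ outside an event of probability $CNe^{-cn}$. Now (12) gives

$$\mathbb E\Big(1-\sum_jw_j^2\Big)\le C\sqrt{(\log N)/n}+CNe^{-cn},$$

and the last term is absorbed by the first.

*Proof of (6).* Rearranging (12),

$$\mathbb E\sum_jw_j^2G_j=\mathbb E\sum_jw_jK_j+o(n).$$

Let $g=4(n+\log N)$. As $\mathbb Ee^{G_j/2}\le2^n$, we have $N\mathbb E(G_1-g)_+\le1$. The left side is thus at most $g\,\mathbb E\sum_jw_j^2+1$. It remains to show that $\mathbb E\sum_jw_jK_j\ge cn$.

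Let $P^*$ be the law of a draw $(\theta,Y)$ selected with probabilities $w_j$. Its density with respect to the law of an unselected draw is a nondecreasing function $\varphi(W)$. Fix $i\in\mathcal I$ and list the $b+1$ balls that define shielding. Let $E_k$ be the event that the first $k$ are occupied.

On $E_k\setminus E_{k+1}$, at least $m-n-b$ labels $l$ are *spare*: deleting $Y_l$ changes neither $W$ nor the occurrence of $E_k$. Resample a spare $Y_l$ from $p_\theta$. With probability at least $c/n$ it lands in ball $k+1$, where it is alone, and $W$ does not decrease. Resampling a fixed label preserves the unselected law, so

$$\frac cn\,P^*(E_k\setminus E_{k+1},\ l\text{ spare})\le P^*(E_{k+1},\ Y_l\text{ is the only fake in ball }k+1).$$

Sum over $l$ and use $\mu>1$. This gives $cP^*(E_k\setminus E_{k+1})\le P^*(E_{k+1})$, and so $P^*(E_{k+1})\ge cP^*(E_k)$. Thus $i$ is shielded with $P^*$-probability at least $c$. Summing over $i\in\mathcal I$ completes the proof. ∎

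### A.4 Proof of Theorem 3

The posterior has no atoms, so $\Delta_{n,N}\ge\max_jw_j\ge\sum_jw_j^2$. Necessity and the lower bound on $\mathbb E\sum_jw_j^2$ follow from (6).

Assume from now on that $(\log N)/n\to\infty$. We replace the truncation by a power $W^\lambda$ and the $m$ fakes by a Poisson process. Steps 1–4 show that this model reproduces the likelihood. Steps 5–7 transfer the result to Algorithm 1.

#### Step 1: A tilted Poisson model

Sort the data as $x_1<\dots<x_n$ and put

$$\delta=\sqrt{n/\log N}\to0,\quad r=\delta/n,\quad B_i=(x_i-r,x_i+r),\quad W=\prod_i\frac r{R_i},\quad S=\log W.$$

Take nonrandom numbers

$$z\in[(m-n)/2,\ 2(m-n)],\qquad\eta\in[\delta^2/2,\ 2\delta^2],\qquad\lambda=1-\eta.\tag{13}$$

They are chosen in Step 5. Until then, all estimates are uniform over the choice.

Let $\mathbb P_\theta$ be the law of a Poisson process $Y$ with intensity $zp_\theta$, and set $W=0$ if $Y$ is empty. Define

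$$Z_\theta=\mathbb P_\theta W^\lambda,\qquad dQ_\theta=Z_\theta^{-1}W^\lambda\,d\mathbb P_\theta.$$

Here $Z_\theta<\infty$ because $\lambda<1$ and the data are distinct. The subscript $0$ refers to $\theta_0$, and $\operatorname{Var}_\theta$ and $\operatorname{Cov}_\theta$ refer to $Q_\theta$. We write $\|U\|_p=(E_X\sup_\theta Q_\theta|U|^p)^{1/p}$, using the product law if $U$ involves two independent samples. These norms satisfy the Minkowski and Hölder inequalities.

Let $y_i$ be the fake nearest to $x_i$, let $\mathcal Y$ be the set of distinct $y_i$, and let $\mathcal B=\bigcup_i(x_i-R_i,x_i+R_i)$. By the multivariate Mecke formula (Last and Penrose, 2017), under $Q_\theta$ the set $\mathcal Y$ has density

$$Z_\theta^{-1}W^\lambda e^{-zP_\theta(\mathcal B)}\prod_{y\in\mathcal Y}zp_\theta(y)$$

with respect to a measure not depending on $\theta$. Given $\mathcal Y$, the remaining fakes are Poisson with intensity $zp_\theta$ off $\mathcal B$. Put $\ell_n(\theta)=\log p_\theta^{(n)}(X)$ and

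$$\Phi(\theta)=\log Z_\theta-\ell_n(\theta),\qquad A_\theta=\sum_{y\in\mathcal Y}\log p_\theta(y)-\ell_n(\theta)-zP_\theta(\mathcal B).$$

Differentiation under the integral gives, for the functions $H_\theta(\mathcal Y)$ used below,

$$\nabla\Phi=Q_\theta\nabla A_\theta,\qquad\nabla Q_\theta H_\theta=Q_\theta\nabla H_\theta+\operatorname{Cov}_\theta(H_\theta,\nabla A_\theta).\tag{14}$$

#### Step 2: Unmatched observations are sparse

Call $i$ *crowded* if another observation or an endpoint of $[0,1]$ lies within $2r$ of $x_i$. Call $i$ *matched* if it is not crowded and $B_i$ contains a fake. The gap $(i,i+1)$ is a *cut* if both its ends are matched. No interval $[x_k-R_k,x_k+R_k]$ reaches the midpoint of a cut.

The cuts divide the indices into *blocks*. Let $F$ be the set of indices that form a block by themselves. All of them are matched. Put

$$\xi_i=\eta\log(r/R_i),\qquad\zeta_i=\delta+\mathbb 1\{i\notin F\}(1+nR_i+|\xi_i|).$$

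We record four estimates.

(a) Adding fakes never decreases $W$. So an interval is no more likely to be empty under $Q_\theta$ than under $\mathbb P_\theta$. Hence $Q_\theta\{\operatorname{dist}(x,Y)>t/n\}\le e^{-ct}$ for all $x\in[0,1]$.

(b) Let $i$ be uncrowded. Adding a fake $y$ to an empty $B_i$ multiplies $W$ by at least $r/|y-x_i|$. Given the fakes outside $B_i$, the odds of one fake against none are therefore at least

$$\int_{B_i}zp_\theta(y)\,(r/|y-x_i|)^\lambda\,dy\ge cnr/\eta\ge c/\delta.$$

The uncrowded unmatched indices are thus stochastically dominated by independent Bernoulli$(C\delta)$ variables.

(c) Any $k\le n$ uniform spacings have joint density at most $n^k$. Hence $k$ given spacings of the data are all below $v/n$ with probability at most $(Cv)^k$.

(d) Suppose $r'\le r$ and $(x_i-r',x_i+r')\subset[0,1]$. The *reference law* on this interval is $\mathbb P_\theta$ weighted by $R_i^{-\lambda}\mathbb 1\{R_i<r'\}$. Under it, $R_i$ has density proportional to

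$$R^{-\lambda}\{p_\theta(x_i-R)+p_\theta(x_i+R)\}e^{-zP_\theta(x_i-R,\,x_i+R)}.$$

Since $zr\le C\delta$, the variable $\eta\log(r'/R_i)$ has density $(1+O(\delta))e^{-\xi}$, uniformly in $\xi>0$. Its subdensity on the event of exactly one fake has the same form.

**Lemma 2.** *We have $\max_i\|\zeta_i\|_4\to0$. For two independent samples, the indicator that none of $k$ given consecutive gaps is a cut of both has $\|\cdot\|_1$-norm at most $C2^{-k}$.*

**Proof.** Let $J$ be a set of pairwise nonadjacent indices. By (b), the probability that each $i\in J$ is unmatched in at least one sample is at most

$$\prod_{i\in J}(\mathbb 1\{i\text{ crowded}\}+C\delta).$$

By (c), its expectation is at most $(C\delta)^{|J|}$. Applying this to every third gap, with a choice of one end in each, proves the second claim. It also gives $\|\mathbb 1\{i\notin F\}\|_1\le C\delta$.

For the first claim it now suffices, by Hölder's inequality, to bound $\|nR_i\|_8$ and $\|\xi_i\|_8$. Estimate (a) handles $nR_i$, and also the negative part of $\xi_i$, which is at most $2\delta nR_i$.

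For the positive part, let $r'$ be the minimum of $r$ and half of each spacing adjacent to $x_i$. By (c), $\|\log(r/r')\|_8\le C$. Let $k_i$ count the indices other than $i$ that lie strictly between the nearest matched indices, or endpoints, on either side of $i$. The first paragraph gives

$$\|\mathbb 1\{k_i\ge k\}\|_1\le(k+1)(C\delta)^{k/2},\qquad\text{so}\qquad\|3^{k_i}\|_1\le C.$$

Condition on the fakes outside $(x_i-r',x_i+r')$, which determine $k_i$, and on this interval being occupied. Its contents affect at most $k_i$ distances other than $R_i$, each by a factor of at most three. The conditional law is thus at most $3^{k_i}$ times the reference law. By (d), $\|\eta\log_+(r'/R_i)\|_8\le C$. ∎

Estimates (a)–(d) and this proof remain valid if an observation of given rank is deleted while $n,r,z,\eta$ are kept fixed. Deletion only enlarges spacings.

#### Step 3: Fluctuations caused by unmatched observations

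A *block statistic* is a sum $H=\sum_bH_b$ over blocks, where $H_b$ is a function of $\theta$ and $(x_i,y_i)_{i\in b}$ satisfying $|H_b|\le C\sum_{i\in b}\zeta_i$. The same rule defines $H$ when one observation is deleted.

**Lemma 3.** *Every block statistic satisfies*

$$\|H\|_1=o(n),\qquad E_X\sup_\theta\operatorname{Var}_\theta H=o(n),\qquad\operatorname{Var}_X(Q_0H)=o(n).$$

**Proof.** The first claim follows from Lemma 2. The others use the two-copy exchange argument of van den Berg (1993).

Take independent $Y,Y'\sim Q_\theta$. The midpoints of their common cuts divide $[0,1]$ into segments. Exchange $Y$ and $Y'$ inside one segment. This exchanges $y_i$ and $y_i'$ for the observations in that segment and affects no others. It preserves the common cuts, the product $WW'$ and the underlying Poisson law. Given the common cuts, the contributions of the segments to $H-H'$ can therefore be flipped in sign separately, and cross terms have mean zero. Hence

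$$\operatorname{Var}_\theta H\le C\sum_iQ_\theta^{\otimes2}U_i^2,\qquad U_i=\sum_k(\zeta_k+\zeta_k')\mathbb 1\{x_k\text{ is in the segment of }x_i\}.$$

By Lemma 2, uniformly in $i$,

$$\|U_i\|_2\le C\max_k\|\zeta_k\|_4\sum_k2^{-|k-i|/4}=o(1).$$

This proves the second claim.

For the third, draw $Y\sim Q_0$ and, independently, $Y'$ from the corresponding law $Q_0^{(-i)}$ with $x_i$ deleted. Define segments using only the common cuts that do not have $i$ as an end. Outside the segment of $x_i$, the two data sets agree, and so does crowding. Exchanging $Y$ and $Y'$ there preserves their joint law, so those contributions to $H-H'$ cancel in mean. With $\zeta_i'=0$, the argument above gives

$$E_X\big(Q_0H-Q_0^{(-i)}H\big)^2\le C\|U_i\|_2^2=o(1).$$

The Efron–Stein inequality states that $\operatorname{Var}f(X)\le\sum_iE(f(X)-f_i)^2$ whenever $f_i$ does not depend on $X_i$ (Boucheron et al., 2013). Summing over labels is the same as summing over ranks, so the third claim follows. ∎

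We apply the lemma to the count $|Y|$ and to $\eta S=\sum_i\xi_i$. Given $\mathcal Y$, the count has variance at most $z$ and mean $n+z+H_1$, where

$$H_1=|\mathcal Y|-n-zP_\theta(\mathcal B).$$

Let $C_i$ be the Voronoi cell of $x_i$ among the data. Let $\mathcal F$ be generated by $F$ and the fakes outside $\bigcup_{i\in F}C_i$. For $i\in F$, the fakes in $C_i$ affect only $R_i$. Given $\mathcal F$, the configurations in the intervals $B_i$, $i\in F$, are therefore independent with their reference laws. The fakes in $\mathcal D=\bigcup_{i\in F}(C_i\setminus B_i)$ form an independent Poisson process.

By (d), $\xi_i$ has mean $\bar\xi_\theta(x_i)=1+O(\delta)$ under the reference law. Given $\mathcal F$, the variable $\eta S$ thus has variance at most $n(1+C\delta)$ and mean $n+H_2$, where

$$H_2=\sum_{i\in F}(\bar\xi_\theta(x_i)-1)+\sum_{i\notin F}(\xi_i-1).$$

Now $H_1$, $H_2$ and the entries of $\nabla H_1$, $\nabla A_\theta$ and $\nabla^2A_\theta$ are block statistics. Indeed, an index in $F$ contributes $O(\delta)$, and any other index contributes $O(1+nR_i+|\xi_i|)$. By Lemma 3, uniformly in $\theta$,

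$$\operatorname{Var}_\theta|Y|\le z+o_P(n),\qquad\operatorname{Var}_\theta(\eta S)\le n+o_P(n).\tag{15}$$

With (14) and the Cauchy–Schwarz inequality, we also obtain

$$\sup_\theta\big\{\|\nabla^2\Phi\|+\|\nabla Q_\theta|Y|\|+\|\nabla Q_\theta(\eta S)\|\big\}=o_P(n).\tag{16}$$

#### Step 4: Cancellation in the score

**Lemma 4.** *We have $\nabla\Phi(\theta_0)=o_P(\sqrt n)$.*

**Proof.** Let $g$ be a coordinate of the score $\nabla\log p_\theta$ at $\theta_0$, and put

$$G=\sum_{y\in Y}g(y)-\sum_ig(x_i).$$

Since $P_0g=0$, the conditional mean $Q_0(G\mid\mathcal Y)$ is the corresponding coordinate of $\nabla A_{\theta_0}$. By (14) we must show that $Q_0G=o_P(\sqrt n)$. The conditional variance is at most $Cn$, so Lemma 3 gives $\operatorname{Var}_0G=O_P(n)$.

Let $\Psi$ be the distribution function of $p_0$. Map all points by $\Psi$ and glue $0$ to $1$. Let $R_i^\circ$ be the nearest-fake distances on the resulting circle, and let $Q^\circ$ be $\mathbb P_0$ tilted by $\prod_i(r/R_i^\circ)^\lambda$. This is our construction for the uniform density on a circle.

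Lemmas 2 and 3 hold there with the same proofs. Indices are read cyclically, and the glued point counts as an endpoint in the definition of crowding. Two observations share a segment only if one of the two arcs between them has no common cut. The function $g\circ\Psi^{-1}$ is bounded, and Lipschitz away from the glued point. The conditional mean of $G$ given the nearest fakes is therefore again a block statistic. It follows that

$$\operatorname{Var}_{Q^\circ}G=O_P(n),\qquad\operatorname{Var}_X(Q^\circ G)=o(n).$$

In the circle model, the joint law of data and fakes is rotation invariant. The mean measure of the fakes, averaged over the data, is thus a multiple of arc length. Hence $E_XQ^\circ G=0$, and $Q^\circ G=o_P(\sqrt n)$.

It remains to compare the two laws. We have

$$\frac{dQ_0}{dQ^\circ}\propto e^{\lambda\Lambda},\qquad\Lambda=\sum_i\log\frac{R_i^\circ}{p_0(x_i)R_i}.$$

Under either law, with high probability, $x_1$ and $x_n$ are at least $\sqrt\delta/n$ from the endpoints and each has a fake within $Cr$. No $R_i^\circ$ is then attained across the glued point. Since $|\Psi(x)-\Psi(y)|=p_0(x)|x-y|e^{O(|x-y|)}$, we get

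$$|\Lambda|\le C\min\Big(\sum_iR_i,\ \sum_iR_i^\circ\Big).$$

Under $Q_0$, $\sum_iR_i\le n^{-1}\sum_i\zeta_i\to0$ in probability. The same holds for $\sum_iR_i^\circ$ under $Q^\circ$.

Thus, for each $\epsilon>0$, both laws give $\{|\Lambda|\le\epsilon\}$ probability $1-o_P(1)$. Conditioned on this event, their density ratio lies in $[e^{-2\epsilon},e^{2\epsilon}]$. Their total variation distance $\tau$ is therefore $o_P(1)$. A maximal coupling and the Cauchy–Schwarz inequality give

$$(Q_0G-Q^\circ G)^2\le\frac{2\tau}{1-\tau}\big(\operatorname{Var}_0G+\operatorname{Var}_{Q^\circ}G\big)=o_P(n).\qquad∎$$

Combining Lemma 4 with (16), we have, uniformly on $\Theta$,

$$|\Phi(\theta)-\Phi(\theta_0)|\le o_P(1)\,(\|h\|+\|h\|^2),\qquad h=\sqrt n(\theta-\theta_0).\tag{17}$$

#### Step 5: Choice of $z$ and $\eta$

We first claim that

$$|E_X\log Z_0|\le Cn\log(1/\delta),\qquad\operatorname{Var}_X\log Z_0\le Cn\log^2(1/\delta).\tag{18}$$

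Define $Z^{[k]}$ and $Q^{[k]}$ at $\theta_0$ from the unsorted observations $X_1,\dots,X_k$, taking $W=\mathbb 1\{Y\ne\emptyset\}$ when $k=0$. Then

$$Z^{[k]}/Z^{[k-1]}=Q^{[k-1]}\{r/\operatorname{dist}(X_k,Y)\}^\lambda.$$

By (a) and Jensen's inequality, this ratio is at least $c\delta$. Integrating over $X_k$ and using $Q^{[k-1]}|Y|\le n+z$, its mean is at most $1+C(n+z)r/\eta\le C/\delta$. Its logarithm therefore has second moment at most $C\log^2(1/\delta)$. Telescoping and the Efron–Stein inequality give (18).

Write $\operatorname{Poi}_z(m)=e^{-z}z^m/m!$ and $T_0=E_XQ_0S$. We choose $(z,\eta)$ to solve

$$E_XQ_0|Y|=m,\qquad\lambda T_0-E_X\log Z_0+\log\operatorname{Poi}_z(m)=\log N.\tag{19}$$

By Lemma 3 and (18), the left sides are $n+z+o(n)$ and $(1+o(1))n/\eta$, uniformly on the rectangle (13). They are continuous in $(z,\eta)$, since the moment bounds above give uniform integrability. In each equation, the difference of the two sides has opposite signs on the corresponding pair of opposite edges. The Poincaré–Miranda theorem states that two such functions have a common zero (Kulpa, 1997).

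With this choice, Lemma 3 and (16) give, uniformly for bounded $h$,

$$Q_\theta|Y|=m+o_P(\sqrt n),\qquad Q_\theta(\eta S)=\eta T_0+o_P(\sqrt n).\tag{20}$$

#### Step 6: A local limit theorem

Conditioned on having $m$ points, a Poisson process is an i.i.d. sample. For $l=1,2$, therefore,

$$\mathbb E_\theta V_T^l=\frac{Z_\theta e^{-\lambda T}}{\operatorname{Poi}_z(m)}J_l(\theta,T),\qquad J_l(\theta,T)=Q_\theta\big[f_l(\eta S-\eta T)\,\mathbb 1\{|Y|=m\}\big],\tag{21}$$

where $f_l(v)=e^{-\lambda v/\eta}\min(1,e^{v/\eta})^l$. Direct calculation gives

$$0\le f_2\le f_1\le e^{-|v|},\qquad\int f_1=1/\lambda,\qquad\int f_2\le3\eta.$$

**Lemma 5.** *With high probability, $J_1\le C/n$ and $J_2\le C\eta/n$ for all $\theta$ and $T$. Moreover, $2\pi\sqrt{nz}\,J_1\to1$ in probability, uniformly for bounded $h$ and $|T-T_0|\le\sqrt n/\delta$.*

**Proof.** As in Dobrushin and Tirozzi (1977), we obtain the local statement from conditional independence. By (d), for $i\in F$ the conditional law of $(|Y\cap B_i|,\xi_i)$ given $\mathcal F$ is a mixture. One component has weight $1-C\delta$, and under it the count is one and $\xi_i$ is standard exponential. Realize the mixtures with independent coins, and let $K$ be the number of indices that use this component.

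Let $\mathcal G$ be generated by $\mathcal F$, the coins, and the pairs belonging to the other indices in $F$. Given $\mathcal G$,

$$|Y|=m'+\operatorname{Poisson}(z'),\qquad\eta S=s'+\operatorname{Gamma}(K,1),$$

with independent random terms. Here $m'$, $s'$, $K$ and $z'=zP_\theta(\mathcal D)$ are $\mathcal G$-measurable.

With high probability, at most $\sqrt\delta\,n$ indices are crowded and the cell lengths satisfy $\sum_i|C_i|^2\le C/n$. The second bound is the law of large numbers for squared spacings. For such data, the Cauchy–Schwarz inequality gives

$$1-P_\theta(\mathcal D)\le C\delta+C\sqrt{1-|F|/n}.$$

Each unmatched index excludes at most three indices from $F$. The number of uncrowded unmatched indices and the number $|F|-K$ are each dominated by a Binomial$(n,C\delta)$ variable. Such a variable exceeds $\epsilon n$ with probability at most $2^n(C\delta)^{\epsilon n}=o(\eta/n)$. So for each fixed $\epsilon>0$, with high probability,

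$$\sup_\theta Q_\theta\{K<(1-\epsilon)n\ \text{ or }\ z'<(1-\epsilon)z\}\le\eta/n.\tag{22}$$

The conditional variances of $|Y|$ and $\eta S$ are $z'$ and $K$. By (15) and (22), they account for the total variances up to $o_P(n)$. The conditional means $m'+z'$ and $s'+K$ therefore have variance $o_P(n)$, uniformly in $\theta$. With (20), this gives, uniformly for bounded $h$,

$$Q_\theta\big[(m'+z'-m)^2+(s'+K-\eta T_0)^2\big]=o_P(n).\tag{23}$$

Let $\gamma_K$ be the Gamma$(K,1)$ density. Given $\mathcal G$ with $K\ge1$, the conditional expectation of the integrand of $J_l$ is

$$\operatorname{Poi}_{z'}(m-m')\int f_l(v)\,\gamma_K(\eta T-s'+v)\,dv.\tag{24}$$

If $K\ge n/2$ and $z'\ge z/2$, this is at most $(C/n)\int f_l$. The integrand of $J_l$ never exceeds one, so (22) gives both upper bounds.

Finally, $\eta|T-T_0|\le2\delta\sqrt n$ on the stated window. By (22) and (23), both distributions in (24) are evaluated within $o(\sqrt n)$ of their means, for bounded $v$ and with $Q_\theta$-probability tending to one. Stirling's formula and $f_1\le e^{-|v|}$ show that (24) is then $(1+o(1))/(2\pi\sqrt{nz})$ for $l=1$. The remaining event contributes $o_P(1/n)$, by the preceding bound and (22). ∎

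#### Step 7: Conclusion

Under Assumption 2, a Taylor expansion near $\theta_0$ and the uniform law of large numbers elsewhere give, with high probability,

$$\ell_n(\theta)-\ell_n(\theta_0)\le O_P(1)\|h\|-c\|h\|^2\qquad(\theta\in\Theta).$$

The left side is also $O_P(1)$ in absolute value for bounded $h$. Hence the posterior density of $h$ is at most $O_P(1)e^{-c\|h\|^2}$, and $\log\int e^{\ell_n(\theta)-\ell_n(\theta_0)}\Pi(d\theta)=O_P(\log n)$.

By (21), the measure $\mathbb E_\theta V_T\,\Pi(d\theta)$ is proportional to $g_T(\theta)\,\Pi(d\theta\mid X)$, where

$$g_T(\theta)=2\pi\sqrt{nz}\;e^{\Phi(\theta)-\Phi(\theta_0)}J_1(\theta,T).$$

Estimate (17), Lemma 5 and the Gaussian envelope give

$$\sup_{|T-T_0|\le\sqrt n/\delta}\int|g_T(\theta)-1|\,\Pi(d\theta\mid X)=o_P(1).\tag{25}$$

Integrate (21) over the prior and use (18), (19) and (25). Uniformly on the same window,

$$\log(N\,\mathbb EV_T)=\lambda(T_0-T)+O_P\big(\sqrt n\log(1/\delta)\big).$$

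Since $\log(1/\delta)=o(1/\delta)$, the level $T$ in (4) lies in the window with high probability. By (25), the total variation distance between $\nu$ and $\Pi(\cdot\mid X)$ is $o_P(1)$. The bound on $J_2$, with (17) and the envelope, gives $\varepsilon\le C\eta\le Cn/\log N$ with high probability.

Lemma 1 now gives the upper bound on $\mathbb E\sum_jw_j^2$, and

$$\sup_A\mathbb E|\hat\Pi_N(A)-\Pi(A\mid X)|=o_P(1).$$

The posterior has continuous marginals. A grid of marginal quantiles brackets all rectangles to posterior accuracy $\epsilon$, using a number of sets that depends only on $d$ and $\epsilon$. Hence $\Delta_{n,N}\to0$ in probability. ∎

### A.5 Proof of Proposition 1

Use (8)–(10) with $r_i=\min(\rho_i,n^{-1/q})/2$. Let $t_i$ be the distance from $X_i$ to the boundary of the cube, and put

$$\beta=\frac n{\log N}\sum_{i=1}^n\Big\{1+\frac1{nb_i}+\log_+\frac{r_i}{t_i}\Big\}.$$

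We have $\Pr(nb_i<v)\le Cv$ and $E_X\log_+(r_i/t_i)\le C$. Truncating at $nb_i\ge n^{-2}$ shows that the sum is $O_P(n\log n)$. Hence $\beta=o_P(1)$.

Let $T\ge(\log N)/2$. We have $p_\theta(X_i+u_i)\le p_\theta(X_i)(1+Ce^{-s_i/q})$. Expand the product in (9), apply (8), and sum over $I$ to get

$$\frac{M_\theta(T)}{\alpha_Tp_\theta^{(n)}(X)}\le\Big(1+\frac{Cn}T\Big)^n\prod_{i=1}^n\Big(1+\frac n{T(m-n)b_ip_\theta(X_i)}\Big)\le e^{C\beta}.$$

The integrand in (10) is at least

$$p_\theta^{(n)}(X)\Big(1-C\sum_ie^{-s_i/q}-\sum_i\mathbb 1\{\|u_i\|\ge t_i\}\Big),$$

so by (8) the same ratio is at least $1-C\beta$. Thus $M_\theta(T)=(1+o_P(1))\alpha_Tp_\theta^{(n)}(X)$, uniformly in $\theta$ and in $T\ge(\log N)/2$.

Moreover, $\alpha_Tp_\theta^{(n)}(X)\ge\prod_i(cTb_i)$, and each factor is at least $c/\beta$. So $M(\log N)>1$ with high probability, and the level in (4) exceeds $\log N$. It follows that $\nu$ is within $o_P(1)$ of the posterior in total variation.

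For fixed $a\in(0,1)$, we have $e_n(T+\log a)/e_n(T)\ge(1+(\log a)/T)^n\to1$. By (7), $\varepsilon\le a+o_P(1)$, and $a$ is arbitrary. Lemma 1 and the bracketing argument of Step 7 finish the proof. ∎
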